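\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{On the Application of Linear Hashing to the Relay-Eavesdropper Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a new single-letter achievable secrecy rate for the discrete memoryless relay-eavesdropper channel. The source and the relay apply the same linear hash, which lets the relay remove the source's dummy message without decoding it. The rate holds under semantic secrecy. It contains the noisy network coding rate of Xu, Ding, Dai and Leung, as well as decode-and-forward, and it equals the secrecy capacity in three cases. In the first two, the eavesdropper hears only the source and the relay has an orthogonal link to the destination. In addition, either both other receivers of the source are degraded with respect to the relay, or the source input is a finite-field sum of a function of the relay output and a function of the direct output, and the eavesdropper is less noisy than the direct output. In the third case, the relay hears the source without noise and the destination is less noisy than the eavesdropper. Finally, for every positive integer $L$ we give a channel on which the new rate is $L$ bits, while every scheme whose destination decodes the source codeword, noisy network coding included, is limited to $1/L$ bit.
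\end{abstract}

\section{Introduction}
A relay can help a source to keep a message secret in two ways: it can pass on what it hears, and it can disturb the eavesdropper. The study of secrecy over noisy channels began with Wyner \cite{wyner}, who solved the degraded wiretap channel. Csisz\'ar and K\"orner \cite{ck} then removed the degradedness assumption. In their code the source mixes its message with a random dummy message, and the destination decodes the two together.

Lai and El Gamal \cite{lai} added a trusted relay to this model and analyzed decode-and-forward (DF), noise forwarding (NF) and compress-and-forward (CF). Tang \emph{et al.} \cite{tang} unified NF with cooperative jamming. Xu, Ding, Dai and Leung \cite{xu12} combined that scheme with noisy network coding (NNC) \cite{nnc} and obtained a larger rate; see also \cite{xu18}. Yassaee, Aref and Gohari \cite{osrb} derived an NNC secrecy rate from the output statistics of random binning. Later schemes combine partial DF with NF \cite{xu14}, tune the Wyner--Ziv binning rate of CF \cite{iyer}, or exploit a helper that hears the source without noise \cite{helal}.

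In the schemes of \cite{lai,tang,xu12,iyer}, the destination still decodes the whole source codeword. When the eavesdropper is strong, most of this codeword is dummy information, and forwarding it wastes most of the relay's capacity. A relay that can decode may discard the dummy message, as in hop-by-hop wiretap coding \cite{koyluoglu}. This paper shows that a relay can discard it even when its observation is independent of the source input. The secret is a linear hash of the source's sequence, and the relay applies the same hash to a sequence formed from its own observation.

Theorem~\ref{th:main} combines this operation with decoding, compression and jamming in one rate for every discrete memoryless channel. This rate contains Theorem~1 of \cite{xu12} and strengthens its secrecy guarantee from weak to semantic. Theorems~\ref{th:orth} and~\ref{th:crib} give matching converses for two classes with an orthogonal relay link that the eavesdropper does not hear, and for channels with a noiseless source--relay link and a less noisy destination. Theorem~\ref{th:gap} shows that the gain over \cite{xu12} is unbounded, both as a difference and as a ratio. The same gain holds over every code whose destination decodes the source codeword, whatever the relay does.

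Several ingredients are borrowed. Coset coding for secrecy goes back to \cite{wyner}, the use of one linear map at two terminals to K\"orner and Marton \cite{km}, and hashing at a relay to Kim \cite{kim}. The closest idea known to us is the lattice chain code of Ren \emph{et al.} \cite{ren} for a Gaussian two-hop channel with a cooperative jammer. Their relay decodes a combination of lattice codewords, and the nesting separates its message part from its random part. We need neither a cooperating jammer nor a decodable combination. Our proof follows the approach of \cite{osrb} in starting from i.i.d.\ sequences and public bin indices.

Section II fixes the model, and Section III presents the rate and its special cases. Section IV contains the capacity results and the comparison with earlier codes. Section V concludes, and the appendices contain the proofs. Logarithms are to base 2, and $(x)^+=\max\{x,0\}$. We write $X_i^j=(X_i,\dots,X_j)$ and $X^n=X_1^n$, and $X_{1,i}$ for the $i$-th symbol of the source input.

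\section{The relay-eavesdropper channel}
The channel $p(y_r,y_1,y_2|x_1,x_2)$ is memoryless and has finite alphabets. The source sends $X_1$ and the relay sends $X_2$. The relay, the destination and the eavesdropper observe $Y_r$, $Y_1$ and $Y_2$, respectively.

The message $M$ is uniform on $[1:\lceil 2^{nR}\rceil]$, and the source uses a stochastic encoder $p(x_1^n|m)$. The relay input $X_{2,i}$ is a function of $Y_r^{i-1}$ and private randomness. The destination estimates $M$ from $Y_1^n$, and the eavesdropper knows the code.

A rate $R$ is \emph{achievable} if some sequence of codes has vanishing error probability and $I(M;Y_2^n)=o(n)$. By Fano's inequality, such codes satisfy
\begin{equation}\label{fano}
nR\le H(M|Y_2^n)+o(n),\qquad H(M|Y_1^n)=o(n).
\end{equation}
The secrecy capacity $C_s$ is the supremum of the achievable rates. A rate is achievable with \emph{semantic secrecy} if the maximal error probability and $\max_{p(m)}I(M;Y_2^n)$ both tend to zero. Our codes meet this stronger requirement, while our converses assume only \eqref{fano}.

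For channels with a common input $X$, the output $Y$ is \emph{less noisy} than $Z$ if $I(V;Y)\ge I(V;Z)$ whenever $V\to X\to(Y,Z)$ is a Markov chain.

\section{An achievable scheme}
In this section all entropies and mutual informations are conditioned on a time-sharing variable $Q$, which is omitted from the notation.

\subsection{Achievable secrecy rate}
Let $\pi$ be the class of distributions on finite alphabets of the form
\begin{multline}\label{pi}
p(q,u)\,p(v_1,v_2,v,a,x_1|q,u)\,p(w,x_2|q,u)\,p(y_r,y_1,y_2|x_1,x_2)\\
\times p(\hat y_r,\hat a|q,u,v_1,v_2,w,x_2,y_r),
\end{multline}
where $A$ and $\hat A$ take values in the same finite field $\F$.

Fix $r\ge0$. We introduce two symbols $[A]$ and $[\hat A]$, the \emph{hashes} of $A$ and $\hat A$ at rate $r$. For any tuple $C$ of ordinary variables, define
\begin{align}
H(C,[A])&=H(C)+\min\{r,H(A|C)\},\label{h1}\\
H(C,[A],[\hat A])&=H(C)+\min\Big\{2r,\;
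r+\min_{(\alpha,\beta)\in\F^2\setminus\{0\}}H(\alpha A+\beta\hat A|C),\;
H(A,\hat A|C)\Big\}.\label{h2}
\end{align}
Define $H(C,[\hat A])$ as in \eqref{h1}, and conditional entropies as differences. The next lemma shows that these quantities are limits of true entropies. In particular, they obey the usual entropy inequalities.

\begin{lemma}\label{lem:lin}
Let $(Q^k,C^k,A^k,\hat A^k)$ be i.i.d., and let $G$ be an independent uniform $\lceil kr/\log|\F|\rceil\times k$ matrix over $\F$. As $k\to\infty$, the quantities $\frac1kH(C^k,GA^k|Q^k,G)$ and $\frac1kH(C^k,GA^k,G\hat A^k|Q^k,G)$ converge to \eqref{h1} and \eqref{h2}, respectively.
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Let $O=(U,W,X_2,Y_r)$ and $K=(V,[A])$, and define four \emph{layers}
\[
T_1=(U,V_1),\qquad T_2=(U,V_1,V_2),\qquad T_3=W,\qquad T_4=(W,\hat Y_r,[\hat A]).
\]
A nonnegative vector $\rho=(\rho_1,\dots,\rho_4)$ is \emph{admissible} if
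\begin{equation}\label{adm}
\begin{aligned}
H(V_1|O)&\le\rho_1-H(U)\le H(V_1|U),\\
H(V_2|O,V_1)&\le\rho_2\le H(V_2|U,V_1),\\
\rho_3&\le H(W|U),\\
\rho_3+\rho_4&\le H(W|U)+H(\hat Y_r,[\hat A]\,|\,O,V_1,V_2).
\end{aligned}
\end{equation}
With $T_\cS=(T_j:j\in\cS)$, set
\begin{equation}\label{g}
g(C)=\min_{\cS\subseteq[1:4]}\Big\{H(C,T_\cS)+\sum_{j\notin\cS}\rho_j\Big\},
\qquad E^{(t)}=g(K,Y_t)-g(Y_t),\quad t=1,2.
\end{equation}

\begin{theorem}\label{th:main}
For every discrete memoryless relay-eavesdropper channel, all rates below
\begin{equation}\label{main}
R_s=\sup_{\pi,\ r\ge0,\ \rho\ \mathrm{admissible}}\big[E^{(2)}-E^{(1)}\big]^+
\end{equation}
are achievable with semantic secrecy.
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The scheme works in blocks, and $K$ carries the message. The relay decodes $V_1$ and $V_2$ from its view $O$. The layer $T_1$ selects the codeword $U$ that the source and the relay share in the next block. The relay also forms a description $(\hat Y_r,[\hat A])$ of what it has heard and decoded, and this description steers its next codeword $W$.

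The parameter $\rho_j$ is the rate of a bin index of $T_j$ that is fixed in advance, so a larger $\rho_j$ means a smaller codebook. The quantity $E^{(t)}$ is the equivocation rate of receiver $t$ about $K$.

\begin{remark}
The linear structure enters through the middle term of \eqref{h2}. If the destination knows $A-\hat A$, then $r$ bits about $\hat A$ determine the $r$ bits of $[A]$. This remains true when $r$ is far too small for the destination to recover $A$ or $\hat A$ itself.
\end{remark}

\begin{remark}
Every choice of the variables gives an explicit achievable rate. We do not claim cardinality bounds for the supremum in \eqref{main}.
\end{remark}

\subsection{Special cases}
In each case below, auxiliary variables that are not mentioned are constant, and parameters that are not mentioned are zero. A layer with $\rho_j=0$ can always be left out of $\cS$ in \eqref{g}.

\subsubsection{Noisy network coding}
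Take $p(v,x_1)p(w,x_2)p(\hat y_r|w,y_r)$ and $\rho_4=H(T_4)-R_2$. This is admissible for $I(\hat Y_r;Y_r|W)\le R_2\le H(T_4)$. Then
\[
g(C)=H(C)+\rho_4-\big(I(T_4;C)-R_2\big)^+ .
\]
Since $V$ and $W$ are independent,
\begin{align}
R_1^{(t)}(R_2)&:=H(V)-E^{(t)}\nonumber\\
&=I(V;Y_t)+\big(I(T_4;V,Y_t)-R_2\big)^+-\big(I(T_4;Y_t)-R_2\big)^+\nonumber\\
&=\max\Big\{\min\big[I(V;\hat Y_r,Y_t|W),\,I_2^{(t)}-R_2\big],\,I(V;Y_t)\Big\},\label{nncrate}
\end{align}
where $I_2^{(t)}=I(V,W;Y_t)+I(\hat Y_r;V,Y_t|W)$. The last expression is constant for $R_2\ge H(T_4)$, so the upper limit on $R_2$ loses nothing.

For $V=X_1$ and $W=X_2$, the difference $R_1^{(1)}(R_2)-R_1^{(2)}(R_2)$ is exactly the rate in \cite[Theorem~1]{xu12}. Thus Theorem~\ref{th:main} contains that rate, its extension by channel prefixing and time sharing, and hence the rate of \cite{tang}.

\subsubsection{Decoding with noise forwarding}
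Take $p(u)p(v_1,x_1|u)p(w,x_2|u)$ and $V=\hat Y_r=T_1$. Put
\[
R_1=I(V_1;Y_r|U,W,X_2),\qquad R_2=\min_{t=1,2}I(W;Y_t|U,V_1),
\]
and choose $\rho_1=H(T_1)-R_1$ and $\rho_4=H(W|U)-R_2$. These values are admissible. They satisfy $\rho_4\ge H(W|T_1,Y_t)$ and $\rho_1+\rho_4=H(T_4)-R_1-R_2$. Therefore
\[
g(K,Y_t)=H(T_4,Y_t),\qquad g(Y_t)=\min\{H(Y_t)+\rho_1+\rho_4,\,H(T_4,Y_t)\}.
\]
Hence $E^{(t)}=(R_1+R_2-I(T_4;Y_t))^+$, and
\begin{equation}\label{df}
R_s\ge\min\{R_1+R_2,\,I(U,V_1,W;Y_1)\}-I(U,V_1,W;Y_2).
\end{equation}
With $W$ constant, this contains the DF rate of \cite[Theorem~2]{lai}, for prefix channels that the two nodes apply separately. With $Y_r=V_1=X_1$ and $W=X_2$, it is the single-message case of \cite[Proposition~3]{helal}.

\subsubsection{Forwarding the linear hash}
For every $p(a,x_1)p(w,x_2)p(\hat a|w,x_2,y_r)$,
\begin{equation}\label{coset}
R_s\ge\min\big\{H(A|Y_2),\;I(W;Y_1)-I(W;Y_2|A)\big\}-H(A-\hat A|W,Y_1).
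\end{equation}
The dummy rate $I(A;Y_2)$ is not subtracted from the second term of the minimum, although the relay decodes nothing.

To prove \eqref{coset}, let $r$ be the minimum in it, which we may assume positive. Take $\rho_3=H(W|Y_1)$ and $\rho_4=r$. Then $\rho_3+\rho_4\le H(W|A,Y_2)$, so $\rho$ is admissible.

Both $T_3$ and $T_4$ contain $W$, so the same inequality gives $g(K,Y_2)\ge H([A],Y_2)+\rho_3+\rho_4$. Also $g(Y_2)\le H(Y_2)+\rho_3+\rho_4$. Hence $E^{(2)}\ge H([A]|Y_2)=r$.

At the destination, $H([\hat A]|W,Y_1)\le r$ gives $g(Y_1)=H(Y_1,W,[\hat A])$. Therefore
\[
E^{(1)}\le H([A]\,|\,Y_1,W,[\hat A])\le H(A-\hat A|W,Y_1),
\]
where the last step uses Lemma~\ref{lem:lin} and $GA^k=G\hat A^k+G(A^k-\hat A^k)$.

\section{Relay-eavesdropper channels with matching bounds}
We say that the channel has a \emph{private relay link} if $Y_1=(Y_d,Y_l)$ and
\[
p(y_r,y_1,y_2|x_1,x_2)=p(y_r,y_d,y_2|x_1)\,p(y_l|x_2).
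\]
Here $Y_d$ is the direct output, and the link has capacity $C_0=\max_{p(x_2)}I(X_2;Y_l)$. In this section conditioning on $Q$ is written out.

\subsection{Secrecy capacity}
\begin{theorem}\label{th:orth}
Consider a channel with a private relay link.

(i) Suppose that $X_1\to Y_r\to Y_d$ is a Markov chain for every input distribution, and that $p(y_2|x_1)$ is a stochastically degraded version of $p(y_r|x_1)$. Then
\begin{equation}\label{cap1}
C_s=R_s=\max_{p(q,v,x_1)}\min\left\{\begin{array}{l}
I(X_1;Y_r|Q)-I(X_1;Y_2|Q),\\
C_0+I(V;Y_d|Q)-I(V;Y_2|Q)\end{array}\right\},
\end{equation}
where $|\mathcal Q|\le3$ and $|\mathcal V|\le|\mathcal X_1|+1$ suffice.

(ii) Suppose that $\mathcal X_1\subseteq\F$, that there are $\F$-valued maps $f_r,f_d$ with $X_1=f_r(Y_r)+f_d(Y_d)$ almost surely for every input, and that $Y_2$ is less noisy than $Y_d$. Then
\begin{equation}\label{cap2}
C_s=R_s=\min\Big\{C_0,\ \max_{p(x_1)}H(X_1|Y_2)\Big\}.
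\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{remark}
Part (i) assumes no ordering between the destination and the eavesdropper. Part (ii) is a strong eavesdropping case, in which the secrecy capacity without the relay is zero. Each bit of the relay link then yields one secret bit, up to the limit $\max H(X_1|Y_2)$.
\end{remark}

The next result allows the two inputs to interfere at both receivers.

\begin{theorem}\label{th:crib}
Suppose that $Y_r=X_1$ and that $Y_1$ is less noisy than $Y_2$ for the joint input $(X_1,X_2)$. Then
\begin{equation}\label{cap3}
C_s=R_s=\max\min\left\{\begin{array}{l}
H(X_1|U,Q)-I(U,X_1;Y_2|Q),\\
I(X_1,X_2;Y_1|Q)-I(X_1,X_2;Y_2|Q)\end{array}\right\}.
\end{equation}
The maximum is over $p(q,u)p(x_1|q,u)p(x_2|q,u)$ with $|\mathcal Q|\le3$ and $|\mathcal U|\le|\mathcal X_1||\mathcal X_2|+1$.
\end{theorem}
\begin{IEEEproof}
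See Appendix D.
\end{IEEEproof}

\begin{remark}
Apart from coded time sharing, the achievability of \eqref{cap3} under strong secrecy is due to Helal, Bloch and Nosratinia \cite{helal}. They also proved a related outer bound for channel resolvability. The contribution of Theorem~\ref{th:crib} is the converse for secrecy.
\end{remark}

\subsection{Comparison and numerical results}
Call a sequence of codes \emph{codeword-decoding} if the source draws a discrete sequence $V^n$ from the message such that
\[
p(x_1^n|v^n,m)=\prod_{i=1}^np_i(x_{1,i}|v_i)\qquad\text{and}\qquad H(V^n|Y_1^n)=o(n).
\]
In words, the input is a codeword passed through a memoryless prefix channel, and the destination can recover this codeword. The codebook may have any structure and any number of layers, and the relay may use any strategy. The class includes the DF, NF, CF and NNC codes of \cite{lai,tang,xu12,iyer}, with or without prefixing at the source and time sharing.

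Consider a private relay link of capacity $C_0$, the input alphabet $\F$, and
\begin{equation}\label{ex}
Y_r=X_1+S,\qquad Y_d=S+N,\qquad
Y_2=\begin{cases}X_1&\text{with probability }1-e,\\ \text{erasure}&\text{with probability }e.\end{cases}
\end{equation}
The interference $S$ is uniform on $\F$, and the noise $N$ has any distribution on $\F$. The variables $S$, $N$ and the erasure event are independent of one another and of the input.

\begin{theorem}\label{th:gap}
For the channel \eqref{ex},
\[
R_s\ge\min\{C_0,\,e\log|\F|\}-H(N).
\]
If $N=0$, then $C_s=R_s=\min\{C_0,e\log|\F|\}$. For every $N$, the NNC rate $R_1^{(1)}(R_2)-R_1^{(2)}(R_2)$ of \eqref{nncrate} is at most $eC_0$, and so is every rate achieved by codeword-decoding codes.
\end{theorem}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

For a positive integer $L$, take $|\F|=2^{L^3}$, $e=L^{-2}$, $C_0=L$ and $N=0$. Then $R_s=L$, whereas codeword-decoding codes achieve at most $1/L$. Table~\ref{tab} lists some exact values and shows that the gain is already large for binary inputs.

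\begin{table}[htbp]
\centering
\caption{Rates in bits for the channel \eqref{ex} with $N=0$}\label{tab}
\begin{tabular}{ccc|cc}
$|\F|$&$e$&$C_0$&$R_s=C_s$&Upper bound for NNC and codeword decoding\\ \hline
$2$&$1/2$&$0.5$&$0.5$&$0.25$\\
$2$&$1/10$&$0.1$&$0.1$&$0.01$\\
$2^{8}$&$1/4$&$2$&$2$&$0.5$\\
$2^{64}$&$1/16$&$4$&$4$&$0.25$
\end{tabular}
\end{table}

\begin{remark}
In \eqref{ex}, $Y_r^n$ is independent of everything the source generates. The relay can therefore decode no part of the source's message or randomness, so partial DF and hop-by-hop coding are unavailable. We make no term-by-term comparison with the formulas of \cite{xu18,osrb,xu14,iyer}. Theorem~\ref{th:gap} instead bounds every combination of relaying methods in which the destination recovers the source codeword.
\end{remark}

\section{Conclusion}
A linear hash shared by the source and the relay removes the need to forward the dummy message. Combined with random binning, it gives a secrecy rate that contains the NNC rate, can exceed it by an arbitrary factor, and equals the secrecy capacity for the classes in Theorems~\ref{th:orth} and~\ref{th:crib}. We do not claim that the rate is optimal in general, and all results assume finite alphabets. It remains open to remove the less noisy assumption from Theorem~\ref{th:orth}(ii).

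\appendices
\section{Proof of Theorem 1}
We use three published results.
\begin{itemize}
\item \emph{Wiretap coding} \cite{ck,gcp}. For a discrete memoryless wiretap channel and any finite $K$ with $K\to X\to(Y,Z)$, every rate below $H(K|Z)-H(K|Y)$ is achievable with semantic secrecy.
\item \emph{Strong functional representation} \cite{sfrl}. For finite random variables $(P,F)$, there is a finite $\Theta$ independent of $P$ such that $F$ is a function of $(\Theta,P)$ and $H(F|\Theta)\le I(P;F)+\log(I(P;F)+1)+4$.
\item \emph{Slepian--Wolf binning} \cite{sw}. For i.i.d.\ pairs $(T^n,C^n)$, the sequence $T^n$ can be recovered from $C^n$ and a random bin index of any rate above $H(T|C)$, with vanishing average error probability.
\end{itemize}
We also need a lower bound on the entropy of a hash.

\begin{lemma}\label{lem:col}
Let $(T^n,C^n)$ be i.i.d.\ and finite-valued, and let $\Phi$ be an independent random map from $\mathcal T^n$ to a finite set. Let $\mathcal L$ be a fixed finite family of pairs $(\ell,\gamma)$, where $\ell$ is a function on $\mathcal T$, applied to sequences symbol by symbol, and $\gamma\ge0$. Suppose that for all $t,t'\in\mathcal T^n$, some $(\ell,\gamma)\in\mathcal L$ satisfies $\ell(t)=\ell(t')$ and $\Pr\{\Phi(t)=\Phi(t')\}\le2^{-n\gamma}$. Then
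\[
H(\Phi(T^n)|C^n,\Phi)\ge n\min_{(\ell,\gamma)\in\mathcal L}\{H(\ell(T)|C)+\gamma\}-o(n).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

A \emph{binning of rate $\sigma$} is a uniformly random function into a set of size $\lceil2^{n\sigma}\rceil$. For independent binnings $h_j$ of rates $\sigma_j$, Lemma~\ref{lem:col} gives
\begin{equation}\label{bin}
H\big((h_j(T_j^n))_j\,\big|\,C^n,(h_j)_j\big)\ge n\min_\cS\Big\{H(T_\cS|C)+\sum_{j\notin\cS}\sigma_j\Big\}-o(n).
\end{equation}
To see this, given two sequences, let $\cS$ be the set of components on which they agree.

We first prove the theorem for $r=0$, where $K=V$ and $T_4=(W,\hat Y_r)$. Single-letter entropies are again conditioned on $Q$. Fix a distribution \eqref{pi}, an admissible $\rho$, a number $\delta>0$ and a number of blocks $B$. Each block has length $n$, and $o(n)$ refers to $n\to\infty$ with all else fixed. A bold letter with index $b$ denotes the sequence in block $b$, and a bold letter without it denotes all $B$ blocks. Sequences with $b=0$ are constant.

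\textbf{Codebook generation:} By \eqref{adm}, we can write $\rho_4=\rho_4'+\rho_4''$ with nonnegative terms such that
\[
\rho_3+\rho_4'\le H(W|U),\qquad \rho_4''\le H(\hat Y_r|O,V_1,V_2).
\]
We begin with an ideal system, in which all $nB$ letters are i.i.d.\ according to \eqref{pi} and certain bin indices are public. Block $b$ is generated in the following five steps. Every occurrence of $h$, in every block, is a new independent binning.
\begin{center}\small
\begin{tabular}{c|c|c|c|c|c|c}
Step&Node&Draws&State $P$&Index&Rate&Layer\\ \hline
0&source&$\mathbf U_b$&$\mathbf T_{1,b-1}$&$h(\mathbf T_{1,b-1},\mathbf U_b)$&$H(U)+\delta$&1\\
1&source&$\mathbf V_{1,b}$&$\mathbf U_b$&$h(\mathbf T_{1,b})$&$\rho_1-H(U)+\delta$&1\\
2&source&$\mathbf V_{2,b}$&$\mathbf T_{1,b}$&$h(\mathbf T_{2,b})$&$\rho_2+\delta$&2\\
3&relay&$\mathbf W_b$&$(\mathbf U_b,\mathbf T_{4,b-1})$&$h(\mathbf W_b)$&$\rho_3$&3\\
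&&&&$h(\mathbf T_{4,b-1},\mathbf W_b)$&$\rho_4'$&4\\
4&relay&$\hat{\mathbf Y}_{r,b}$&$(\mathbf O_b,\mathbf V_{1,b},\mathbf V_{2,b})$&$h(\mathbf T_{4,b})$&$\rho_4''$&4
\end{tabular}
\end{center}
Between steps 3 and 4, the source draws $(\mathbf V_b,\mathbf X_{1,b})$ given $(\mathbf Q_b,\mathbf T_{2,b})$, the relay draws $\mathbf X_{2,b}$ given $(\mathbf Q_b,\mathbf U_b,\mathbf W_b)$, and both transmit.

Let $\Xi$ consist of $\mathbf Q$ and all the binnings. Number the $5B$ steps by $s$. Let $P_s$ be the state and $F_s$ the index, or pair of indices, of step $s$, and put $F=(F_s)_s$.

Given $\Xi$, the sequence drawn in step $s$ depends on the past only through $P_s$. By \eqref{adm}, the rate of $F_s$ exceeds the entropy rate of this sequence given $(P_s,\Xi)$ by at most $\delta$. For fixed $P_s$, the index $F_s$ is a random binning of this sequence. Hence \eqref{bin} gives
\begin{equation}\label{indep}
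I(F_s;P_s|\Xi)=H(F_s|\Xi)-H(F_s|P_s,\Xi)\le n\delta+o(n).
\end{equation}
Apply the strong functional representation lemma to $(P_s,F_s)$ for each value of $\Xi$. This yields $\Theta_s$ and a function $\psi_s$ with $F_s=\psi_s(\Theta_s,P_s,\Xi)$. The logarithmic term in that lemma is $O(\log n)$, so \eqref{indep} implies
\begin{equation}\label{eta}
\eta:=\sum_sH(F_s|\Theta_s,\Xi)\le5Bn\delta+o(n).
\end{equation}
Draw the $\Theta_s$ in advance, independently given $\Xi$. The codebook is $(\Theta,\Xi)$, where $\Theta=(\Theta_s)_s$, and it is known to all four nodes.

\textbf{Encoding:} Suppose for now that a genie gives the relay $\mathbf U_b$ before block $b$ and $(\mathbf V_{1,b},\mathbf V_{2,b})$ after it. In step $s$, the node computes $F_s=\psi_s(\Theta_s,P_s,\Xi)$. It then draws its sequence from the ideal conditional law given $(P_s,F_s,\Xi)$. No index is announced.

Given $\Xi$, the variable $\Theta_s$ is independent of everything generated before step $s$. By induction on $s$, the collection $\Omega$ of all sequences therefore has the same joint law with $\Xi$ as in the ideal system.

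\textbf{Decoding at the relay:} Suppose that the relay knows $\mathbf T_{1,b-1}$. It can then compute the index of step 0 and decode $\mathbf U_b$ before block $b$ starts. After the block, it computes the index of step 1 from $\mathbf U_b$ and decodes $\mathbf V_{1,b}$ with side information $\mathbf O_b$. It then computes the index of step 2 and decodes $\mathbf V_{2,b}$ with side information $(\mathbf O_b,\mathbf V_{1,b})$.

By \eqref{adm}, each of these three rates exceeds the required conditional entropy by at least $\delta$. The probability of any decoding error in the genie-aided system thus tends to zero.

The actual relay uses its estimates in place of the genie, and acts arbitrarily where a conditional law is undefined. Couple the two systems until the first error. They have the same $(\mathbf K,\Theta,\Xi)$, and their outputs agree with probability $1-o(1)$. By Fano's inequality, $H(\mathbf K|\mathbf Y_t,\Theta,\Xi)$ differs between them by $o(n)$. It is therefore enough to analyze the genie-aided system.

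\textbf{Equivocation computation:} We first replace $\Theta$ by $F$. Since $H(F|\Theta,\Xi)\le\eta$,
\begin{equation}\label{bob}
H(\mathbf K|\mathbf Y_1,\Theta,\Xi)\le H(\mathbf K|\mathbf Y_1,F,\Xi)+\eta.
\end{equation}
The value $\theta_s$ enters the joint distribution only through the factor $p(\theta_s|\Xi)\,1\{F_s=\psi_s(\theta_s,P_s,\Xi)\}$. Given $(\Omega,\Xi)$, the $\Theta_s$ are thus independent with laws $p(\theta_s|P_s,F_s,\Xi)$. Consequently,
\[
I(\Theta;\Omega|F,\Xi)\le\sum_sI(\Theta_s;P_s|F_s,\Xi)
\le\sum_sI(\Theta_s,F_s;P_s|\Xi)=\sum_sI(F_s;P_s|\Theta_s,\Xi)\le\eta.
\]
It follows that
\begin{equation}\label{eve}
H(\mathbf K|\mathbf Y_2,\Theta,\Xi)\ge H(\mathbf K|\mathbf Y_2,F,\Theta,\Xi)\ge H(\mathbf K|\mathbf Y_2,F,\Xi)-\eta.
\end{equation}

Next let $C$ be $Y_t$ or $(K,Y_t)$, and put $\bar\rho=\sum_j\rho_j$. We claim that
\begin{equation}\label{sand}
nBg(C)-n\bar\rho-o(n)\le H(\mathbf C,F|\Xi)\le nB\big(g(C)+3\delta\big)+o(n).
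\end{equation}
For the upper bound, take a minimizing $\cS$ in \eqref{g}. The indices of the layers in $\cS$ are functions of $(\mathbf T_\cS,\Xi)$. Bound the entropy of every other index by the logarithm of its range.

For the lower bound, let $F^{(b)}$, for $b<B$, consist of the indices
\[
h(\mathbf T_{1,b}),\quad h(\mathbf T_{1,b},\mathbf U_{b+1}),\quad h(\mathbf T_{2,b}),\quad h(\mathbf W_b),\quad h(\mathbf T_{4,b}),\quad h(\mathbf T_{4,b},\mathbf W_{b+1}).
\]
Let $\Omega_{>b}$ denote all sequences of the blocks after $b$. Together with $\Xi$, it determines $F^{(b')}$ for every $b'>b$. The chain rule, taken backwards in $b$, gives
\[
H(F|\mathbf C,\Xi)\ge\sum_{b=1}^{B-1}H(F^{(b)}|\mathbf C,\Omega_{>b},\Xi).
\]
Block $b$ is independent of the other blocks and of the binnings. For fixed $\Omega_{>b}$, the tuple $F^{(b)}$ consists of independent binnings of the sequences $\mathbf T_{j,b}$, of total rate at least $\rho_j$ for layer $j$. By \eqref{bin}, each term of the sum is at least $n(g(C)-H(C))-o(n)$. Add $H(\mathbf C|\Xi)=nBH(C)$ and use $g(C)-H(C)\le\bar\rho$ to obtain \eqref{sand}.

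Combining \eqref{eta}--\eqref{sand}, the actual system satisfies
\[
\frac1{nB}\big[H(\mathbf K|\mathbf Y_2,\Theta,\Xi)-H(\mathbf K|\mathbf Y_1,\Theta,\Xi)\big]
\ge E^{(2)}-E^{(1)}-16\delta-\frac{2\bar\rho}{B}-o(1).
\]
Fix a value of $(\Theta,\Xi)$ for which the difference of entropies is at least its average. The source then generates $(\mathbf K,\mathbf X_1)$ on its own, and the relay follows a fixed randomized causal rule.

Restart this rule with fresh randomness every $nB$ channel uses. The result is a discrete memoryless wiretap channel with input $\mathbf X_1$ and with $\mathbf K\to\mathbf X_1\to(\mathbf Y_1,\mathbf Y_2)$. Apply wiretap coding to it, and then let $n\to\infty$, $B\to\infty$ and $\delta\to0$. This proves the theorem for $r=0$.

\textbf{Linear hashing:} For $r>0$, group $k$ channel uses into one. Every code for the grouped channel is a valid code for the original channel. With $G$ as in Lemma~\ref{lem:lin}, apply the case already proved to the variables
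\[
Q'=(Q^k,G),\qquad V'=(V^k,GA^k),\qquad \hat Y_r'=(\hat Y_r^k,G\hat A^k)
\]
and $U^k,V_1^k,V_2^k,W^k$. Their joint distribution has the form \eqref{pi}.

The rates $k\rho_j$ satisfy the first three lines of \eqref{adm} exactly. By Lemma~\ref{lem:lin}, they satisfy the fourth up to $o(k)$. Since a zero fourth rate is admissible, lowering $k\rho_4$ by $o(k)$ gives an admissible vector.

By Lemma~\ref{lem:lin} again, each term in \eqref{g} for the grouped channel, divided by $k$, converges to the corresponding term with the symbols $[A]$ and $[\hat A]$. Letting $k\to\infty$ completes the proof.

\section{Proof of Lemmas 1 and 2}
Lemma~\ref{lem:col} is a form of the collision argument of privacy amplification \cite{bbcm}. Sorting pairs by rank, as we do for Lemma~\ref{lem:lin}, is familiar from compute-and-forward \cite{lfpng}.

\emph{Lemma~\ref{lem:col}:} Apply Jensen's inequality to the average over $\Phi$, and group each $t'$ according to a pair $(\ell,\gamma)$ supplied by the hypothesis. This gives
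\begin{align*}
H(\Phi(T^n)|C^n,\Phi)
&=\mathbb E\Big[-\log\sum_{t'}p(t'|C^n)\,1\{\Phi(t')=\Phi(T^n)\}\Big]\\
&\ge\mathbb E\Big[-\log\sum_{(\ell,\gamma)\in\mathcal L}p\big(\ell(T^n)|C^n\big)\,2^{-n\gamma}\Big]\\
&\ge\mathbb E\Big[\min_{(\ell,\gamma)\in\mathcal L}\big\{-\log p\big(\ell(T^n)|C^n\big)+n\gamma\big\}\Big]-\log|\mathcal L|.
\end{align*}
Each of the finitely many variables $-\frac1n\log p(\ell(T^n)|C^n)$ converges in mean to $H(\ell(T)|C)$. The lemma follows.

\emph{Lemma~\ref{lem:lin}:} We treat $Q$ as part of the conditioning throughout. Let $m$ be the number of rows of $G$. Each of the two hashes has entropy at most $m\log|\F|=kr+O(1)$.

The pair $(GA^k,G\hat A^k)$ is determined by $G$ and $(A^k,\hat A^k)$. For $(\alpha,\beta)\ne0$, it is also determined by $G$, the sequence $\alpha A^k+\beta\hat A^k$ and a suitable one of the two hashes. These observations give the three upper bounds in \eqref{h2}.

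For the lower bound, write the difference of two values of $(A^k,\hat A^k)$ as a $k\times2$ matrix $\Delta$. If $\Delta$ has rank $d$, then $\Pr\{G\Delta=0\}=|\F|^{-md}\le2^{-krd}$. The hypothesis of Lemma~\ref{lem:col} therefore holds with the following choices:
\begin{itemize}
\item for $d=2$, a constant $\ell$ and $\gamma=2r$;
\item for $d=1$, $\ell(a,\hat a)=\alpha a+\beta\hat a$ and $\gamma=r$, where $(\alpha,\beta)^{\mathsf T}$ is a nonzero vector in the kernel of $\Delta$;
\item for $d=0$, the identity $\ell$ and $\gamma=0$.
\end{itemize}
This proves convergence to \eqref{h2}. Setting $\hat A=0$ gives \eqref{h1}.

\section{Proof of Theorem 2}
\textbf{A common upper bound:} The relay does not observe $Y_l$, so
\begin{equation}\label{link}
I(M;Y_l^n|Y_d^n)\le I(X_2^n;Y_l^n)\le nC_0.
\end{equation}
Let $Q_i=(Y_d^{i-1},Y_{2,i+1}^n)$. By \eqref{fano}, \eqref{link} and the Csisz\'ar sum identity \cite[Lemma~7]{ck},
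\begin{align}
nR&\le nC_0+I(M;Y_d^n)-I(M;Y_2^n)+o(n)\nonumber\\
&=nC_0+\sum_{i=1}^n\big[I(M;Y_{d,i}|Q_i)-I(M;Y_{2,i}|Q_i)\big]+o(n).\label{cut}
\end{align}
The source has no feedback, so $(M,Q_i)\to X_{1,i}\to(Y_{r,i},Y_{d,i},Y_{2,i})$ is a Markov chain.

\textbf{Converse for (i):} The leakage depends on the channel only through $p(y_2|x_1)$. We may therefore assume that the source's channel is $p(y_r|x_1)p(y_d|y_r)p(y_2|y_r)$. Then $M\to Y_r^n\to(Y_1^n,Y_2^n)$, and \eqref{fano} gives
\begin{align*}
nR-o(n)&\le I(M;Y_r^n|Y_2^n)\le I(X_1^n;Y_r^n|Y_2^n)\\
&=\sum_i\big[H(Y_{r,i}|Y_r^{i-1},Y_d^{i-1},Y_2^n)-H(Y_{r,i}|X_{1,i},Y_{2,i})\big]\\
&\le\sum_iI(X_{1,i};Y_{r,i}|Y_{2,i},Q_i)\\
&=\sum_i\big[I(X_{1,i};Y_{r,i}|Q_i)-I(X_{1,i};Y_{2,i}|Q_i)\big].
\end{align*}
In the second line, $Y_d^{i-1}$ may be added to the conditioning because it is generated from $Y_r^{i-1}$ by independent noise.

Let $J$ be uniform on $[1:n]$ and independent of the rest. Set $Q=(J,Q_J)$, $V=M$ and $X_1=X_{1,J}$. The last bound and \eqref{cut} become the two terms of \eqref{cap1}.

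For the cardinalities, use Carath\'eodory's theorem twice. For each $q$, reduce $V$ while preserving $p(x_1|q)$ and $H(Y_2|V,Q=q)-H(Y_d|V,Q=q)$. Then reduce $Q$ while preserving the two terms of the minimum.

\textbf{Achievability for (i):} We omit the conditioning on $Q$. Let $U$ be constant, $V_1=\hat Y_r=V$ and $V_2=X_1$. Let $A=\hat A$ be an injective image of $(V,X_1)$ in a finite field. Let $W=X_2$ achieve $C_0$, independently of $(Q,V,X_1)$. Choose
\[
\rho_1=H(V|Y_r),\quad\rho_2=H(X_1|V,Y_r),\quad\rho_3=0,\quad\rho_4=H(X_2),\quad r=H(X_1|V,Y_2)-\rho_2.
\]
Then $\rho$ is admissible, and $r\ge0$ by degradedness. Note that $T_4=(X_2,K)$.

At the eavesdropper, $H(K,Y_2)=H(V,Y_2)+r$. Adding $T_2$ raises this entropy by $\rho_2$, adding $T_4$ raises it by $\rho_4$, and adding both raises it by $\rho_2+\rho_4$. Hence $g(K,Y_2)\ge H(V,Y_2)+r+\rho_2+\rho_4$. Since $g(Y_2)\le H(Y_2)+\rho_1+\rho_2+\rho_4$,
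\begin{equation}\label{e2}
E^{(2)}\ge H(V|Y_2)+r-\rho_1=I(X_1;Y_r)-I(X_1;Y_2).
\end{equation}

At the destination, suppose first that a minimizing set for $g(Y_1)$ contains 4. This set gives the same value in $g(K,Y_1)$, so $E^{(1)}=0$.

Otherwise, the inequalities $H(V|Y_d)\ge\rho_1$ and $H(X_1|V,Y_d)\ge\rho_2$ show that $g(Y_1)=H(Y_1)+\rho_1+\rho_2+\rho_4$. The set $\cS=\{1,4\}$ gives
\[
g(K,Y_1)\le H(Y_1)+H(X_2|Y_l)+H(V|Y_d)+r+\rho_2.
\]
In both cases, $E^{(1)}\le(H(V|Y_d)+r-\rho_1-C_0)^+$. Subtracting this from \eqref{e2} gives the minimum in \eqref{cap1}.

\textbf{Proof of (ii):} Since $Y_2$ is less noisy than $Y_d$, each summand in \eqref{cut} is nonpositive. Thus $R\le C_0$.

Also $H(M|X_1^n)\le H(M|Y_1^n)=o(n)$, because $M\to X_1^n\to Y_1^n$. Hence \eqref{fano} gives, for any relay-eavesdropper channel,
\begin{equation}\label{src}
nR\le H(X_1^n|Y_2^n)+o(n).
\end{equation}
Here the right side is at most $n\max_{p(x_1)}H(X_1|Y_2)+o(n)$, which proves the converse.

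For achievability, use \eqref{coset} with $A=X_1$, $\hat A=f_r(Y_r)$ and a capacity-achieving $W=X_2$. Then $I(W;Y_1)=C_0$ and $I(W;Y_2|A)=0$. The last term of \eqref{coset} vanishes because $A-\hat A=f_d(Y_d)$.

\section{Proof of Theorem 3}
\textbf{Achievability:} Use \eqref{df} with $V_1=X_1$ and $W=X_2$. Then $R_1=H(X_1|U,Q)$, and the less noisy assumption gives $R_2=I(X_2;Y_2|U,X_1,Q)$. With these values \eqref{df} is the minimum in \eqref{cap3}.

\textbf{Converse:} Put $Q_i=Y_2^{i-1}$ and $U_i=X_1^{i-1}$. By \eqref{src} and telescoping,
\begin{align}
nR-o(n)&\le\sum_i\big[H(X_1^i|Y_2^i)-H(X_1^{i-1}|Y_2^{i-1})\big]\nonumber\\
&=\sum_i\big[H(X_{1,i}|U_i,Q_i)-I(U_i,X_{1,i};Y_{2,i}|Q_i)\big].\label{c1}
\end{align}
Since $Y_r=X_1$, the pair $(X_{2,i},Q_i)$ is generated from $U_i$, the relay's randomness and the past channel noise. It is therefore independent of $X_{1,i}$ given $U_i$. In particular, $X_{1,i}\to(U_i,Q_i)\to X_{2,i}$ is a Markov chain.

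For the second bound, let $D_i=Y_{1,i+1}^n$ and $\bar X_i=(X_{1,i},X_{2,i})$. Write
\[
\Delta_i(Z|Z')=I(Z;Y_{1,i}|Z')-I(Z;Y_{2,i}|Z').
\]
No input depends on the channel noise, so $(M,Q_i,D_i)\to\bar X_i\to(Y_{1,i},Y_{2,i})$. The chain rule gives
\[
\Delta_i(\bar X_i|Q_i)=\Delta_i(D_i|Q_i)+\Delta_i(M|Q_i,D_i)+\Delta_i(\bar X_i|M,Q_i,D_i).
\]
Each term on the right is nonnegative because $Y_1$ is less noisy than $Y_2$. By \eqref{fano} and the Csisz\'ar sum identity,
\begin{equation}\label{c2}
nR-o(n)\le I(M;Y_1^n)-I(M;Y_2^n)=\sum_i\Delta_i(M|Q_i,D_i)\le\sum_i\Delta_i(\bar X_i|Q_i).
\end{equation}
With an independent uniform time index $J$, set $Q=(J,Q_J)$ and $U=U_J$. Then \eqref{c1} and \eqref{c2} become the two terms of \eqref{cap3}, under a distribution of the required form.

The cardinality bounds follow as in Appendix C. For each $q$, preserve $p(x_1,x_2|q)$ and $H(X_1|U,Q=q)+H(Y_2|U,X_1,Q=q)$, and then reduce $Q$.

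\section{Proof of Theorem 4}
\textbf{The new rate:} Use \eqref{coset} with a uniform $A=X_1$, with $\hat A=Y_r$, and with a capacity-achieving $W=X_2$. Then $H(A|Y_2)=e\log|\F|$ and
\[
H(A-\hat A|W,Y_1)=H(S|S+N)=H(N).
\]
This proves the lower bound. If $N=0$, then $X_1=Y_r-Y_d$ and $Y_d$ is independent of $X_1$, so Theorem~\ref{th:orth}(ii) gives the capacity.

\textbf{The NNC rate:} We omit the conditioning on $Q$. In \eqref{nncrate} we have $I(V;Y_1)=0$ and $I(V;\hat Y_r,Y_1|W)\le I(V;X_1)$. Moreover,
\[
R_2\ge I(\hat Y_r;Y_r|W)\ge I(\hat Y_r;V,Y_1|W),
\]
so $I_2^{(1)}-R_2\le I(V,W;Y_1)\le C_0$. Thus $R_1^{(1)}\le\min\{I(V;X_1),C_0\}$. On the other hand,
\[
R_1^{(2)}\ge I(V;Y_2)=(1-e)I(V;X_1)\ge(1-e)R_1^{(1)}.
\]
Hence $R_1^{(1)}-R_1^{(2)}\le eR_1^{(1)}\le eC_0$.

\textbf{Codeword-decoding codes:} Let $\mathcal J$ be the set of positions that are not erased. It is independent of $(V^n,X_1^n)$. The prefix channel is memoryless, so for each fixed $\mathcal J$,
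\[
I\big(V^n;(X_{1,i})_{i\in\mathcal J}\big)\ge\sum_{i\in\mathcal J}\big[H(X_{1,i}|X_1^{i-1})-H(X_{1,i}|V_i)\big],
\]
with equality for $\mathcal J=[1:n]$. Average over $\mathcal J$ and use the Markov chain $V^n\to X_1^n\to Y_1^n$ to obtain
\begin{equation}\label{er}
I(V^n;Y_2^n)\ge(1-e)I(V^n;X_1^n)\ge(1-e)I(V^n;Y_1^n).
\end{equation}
The sequence $Y_d^n$ is independent of $V^n$, so the argument for \eqref{link} gives $I(V^n;Y_1^n)\le nC_0$. Also $H(M|V^n)\le H(M|Y_1^n)=o(n)$. Using \eqref{fano}, the assumption $H(V^n|Y_1^n)=o(n)$ and \eqref{er}, we conclude that
\begin{align*}
nR&\le H(V^n|Y_2^n)+o(n)=I(V^n;Y_1^n)-I(V^n;Y_2^n)+o(n)\\
&\le eI(V^n;Y_1^n)+o(n)\le neC_0+o(n).
\end{align*}

\end{document}
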